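# A NOTE ON THE SUP NORM ERROR OF A MINIMUM DISTANCE ESTIMATOR OF A MULTIVARIATE MIXTURE

Claude

*Autonomous unpublished manuscript*

## Summary

Henna [4] derived the consistency of the Choi–Bulgren estimator from a lemma which turns closeness in mean square of two distribution functions (d.f.'s) on the line into uniform closeness. We ask how much is lost in this step, and how the loss depends on the dimension $d$.

Let $F$ be a d.f. on $\mathbb R^d$ whose copula density is bounded between positive constants, or a mixture over a compact set of nondegenerate normal laws. For $1\le p<\infty$ we will show that the largest sup distance from $F$ of a d.f. within $L^p(F)$ distance $\varepsilon$ has exact order $\{\varepsilon\log^{d-1}(1/\varepsilon)\}^{p/(p+1)}$. Thus the power of $\varepsilon$ does not depend on $d$. For the uniform law on a cube, this improves the exponent $p/(p+d)$ of Niederreiter, Tichy and Turnwald [7]. If instead $F$ is supported on a ball, with density bounded between positive constants, the exact order is $\varepsilon^{p/(dp+1)}$.

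The fitted mixture d.f. is then shown to converge uniformly at the rate $n^{-1/3}(\log n)^{2(d-1)/3}$ in the first two cases and $n^{-1/(2d+1)}$ in the third. Both rates are exact for the worst family of components.

## 1. Construction of estimator $\hat G_n$ and statement of the problem

Points of $\mathbb R^d$ are compared coordinatewise, and a d.f. and its probability measure are denoted by the same letter. Let $F_\theta$, $\theta\in R_1$, be known d.f.'s on $\mathbb R^d$, where $R_1\subset\mathbb R$ is compact and $F_\theta(x)$ is continuous in $\theta$. Put $P_G=\int F_\theta\,dG(\theta)$. We observe independent $X_1,\dots,X_n$ with d.f. $F=P_G$ and empirical d.f. $F_n$. For a d.f. $H$, let
$$S_n(H)=\int (H-F_n)^2\,dF_n .$$
Let $\hat G_n$ be a measurably chosen minimizer of $S_n(P_{G'})$ among the $G'$ with at most $n$ atoms. It exists by compactness. For $d=1$ it is the estimator of Choi and Bulgren [1].

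We write $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{F_n}$ for the sup norm, the $L^p(F)$ norm and the $L^2(F_n)$ norm. For $d=1$ and continuous $F$, Lemma 2 of [4] says that $S_n(H_n)\to0$ implies $\|H_n-F_n\|\to0$ almost surely, whatever the d.f.'s $H_n$ may be. The quantity behind this lemma is
$$\omega_p(\varepsilon)=\sup\{\|H-F\|:\ H\text{ is a d.f.},\ \|H-F\|_p\le\varepsilon\}.$$

For $d\ge2$, continuity of $F$ is not enough. The uniform d.f. on the segment from $(0,1)$ to $(1,0)$ vanishes on that segment, and so does its translate by $(1,1)$. Throughout, we assume one of the following conditions, which concern only the true d.f. $F$.

**(C1)** $F$ has continuous marginals, and its copula has a density bounded between two positive constants. (For $d=1$ this is just continuity.)

**(C2)** $F$ is a mixture of normal laws whose means and positive definite covariance matrices range over a compact set.

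**(C3)** $F$ has a density which is bounded between two positive constants on a Euclidean ball and vanishes outside it.

The closest earlier result known to us is that of [7] (see also [2], Theorem 1.8). It gives $\omega_p(\varepsilon)\le C\varepsilon^{p/(p+d)}$ for the uniform law on $[0,1]^d$. The Fourier counterpart for $p=2$ is LeVeque's inequality [6], extended to $d$ dimensions with the exponent $2/(d+2)$ by Stegbuchner [10]. These exponents are what monotonicity in each variable yields, and they suggest the rate $n^{-1/(d+2)}$ for $P_{\hat G_n}$.

We will use the stronger fact that $H$ is a positive measure, and test it against a smooth minorant of a box whose transition region is hyperbolic. The integration by parts involved is that of Hlawka and Zaremba [11]. Sums over dyadic boxes of equal volume, used in Lemma 3, go back to Roth [9]. The isotropic smoothing used under (C3) is standard; see, for example, [3].

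Below, $c$ and $C$ are positive constants depending only on $F$ and $p$, unless stated otherwise. A box is a product of intervals, possibly unbounded. We put $\partial_I=\prod_{i\in I}\partial/\partial x_i$ and $D=\partial_{\{1,\dots,d\}}$.

Under (C1) we may replace $F$ by its copula. To see this, let $\tau$ apply the marginal d.f.'s of $F$ to the coordinates, and let $\tilde H$ be the image of $H$ under $\tau$. Then $H=\tilde H\circ\tau$ outside an $F$-null set not depending on $H$. Also $H(x)$ always lies between $\tilde H(\tau(x))$ and its limit from below, so $\|H-F\|\le\|\tilde H-\tilde F\|$. Hence upper bounds carry over from $\tilde F$ to $F$. Our examples for lower bounds have densities on the unit cube, and they carry over by composition with $\tau$.

So $F$ has a bounded density $f$ in all three cases. We define
$$m(t)=t\log^{d-1}(1/t)\ \text{ under (C1) or (C2)},\qquad m(t)=t^{1/d}\ \text{ under (C3)},$$
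for $0<t\le t_0$. Here $t_0$ is a sufficiently small constant; in particular, $m$ is increasing.

## 2. Comparison of the sup norm with the $L^p$ norm

We begin with three lemmas.

**Lemma 1.** *For every open box $A$ and $t\le t_0$, there are $\psi\in C_c^\infty(\mathbb R^d)$ and a Borel set $T\subset A$ such that*
$$0\le\psi\le 1_A,\qquad \psi=1\ \text{on }A\setminus T,\qquad F(T)\le Cm(t),\qquad |D\psi|\le Ct^{-1}f\,1_T .$$

**Proof.** Assume first (C1) or (C2), and put $L=\log(1/t)$, $\rho=L^{1/2}$. Under (C1), let $Q=(0,1)^d$ and $w=1$. Under (C2), let $w=f$ and $Q=(-C_0\rho,C_0\rho)^d$, with $C_0$ so large that $F(Q^c)\le t$. In both cases $w\asymp f$ on $Q$, and we claim that
$$|\partial_I\log w|\le C\rho^{|I|}\ \text{ on }Q\quad(I\ne\emptyset),\qquad F\{x\in Q: w\le 3^dt\rho^d\}\le Cm(t).\tag{1}$$

This is trivial under (C1). Under (C2), every component density $\varphi$ satisfies, with common constants,
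$$|\partial_I\varphi|\le C(1+|x|)^{|I|}\varphi,\qquad e^{-C(1+|x|^2)}\le\varphi\le Ce^{-c|x|^2},$$
and $x\cdot\nabla\varphi\le-c|x|^2\varphi$ for $|x|\ge C$. Hence $f$ satisfies the same inequalities, and the first part of (1) follows.

For small $s$, the set $\{f\le s\}$ meets each ray from the origin in a half-line starting at a radius $r\asymp\log^{1/2}(1/s)$. At radius $r'\ge r$ on that ray, $f\le se^{-cr(r'-r)}$. Polar coordinates give $F\{f\le s\}\le Cs\log^{d/2-1}(1/s)$. Taking $s=3^dt\rho^d$ proves the second part of (1).

If $A\cap Q$ is empty, take $\psi=0$ and $T=A$. Otherwise write $A\cap Q=\prod(a_i,b_i)$, and on this box define
$$\lambda_i=\rho+\frac1{x_i-a_i}+\frac1{b_i-x_i},\qquad u=\log\frac{w}{t\lambda_1\cdots\lambda_d}.$$
Fix a smooth nondecreasing $\chi$ which equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\psi=\chi(u)$ on $A\cap Q$ and $\psi=0$ elsewhere, and let $T=(A\setminus Q)\cup\{u<0\}$. Since $u\to-\infty$ at the boundary of $A\cap Q$, we have $\psi\in C_c^\infty$.

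By (1) and $|\lambda_i'|\le\lambda_i^2$, we have $|\partial_Iu|\le C\prod_{i\in I}\lambda_i$ for $I\neq\emptyset$. Now
$$D\psi=\sum_\pi\chi^{(|\pi|)}(u)\prod_{I\in\pi}\partial_Iu ,$$
where $\pi$ runs over the partitions of $\{1,\dots,d\}$. So $D\psi$ vanishes unless $-1<u<0$, and there $|D\psi|\le C\lambda_1\cdots\lambda_d\le Cw/t\le Cf/t$.

It remains to bound $F\{u<0\}$. Put $\ell_i=\min(x_i-a_i,b_i-x_i)$. Where all $\ell_i\ge1/\rho$, we have $\lambda_i\le3\rho$, so this part of $\{u<0\}$ has measure at most $Cm(t)$ by (1). The set where some $\ell_i<t$ has measure at most $Ct\rho^{d-1}\le Cm(t)$.

At the remaining points, all $\ell_i\ge t$ and $\ell_j<1/\rho$ for some $j$. Fix $j$ and the coordinates $x_i$, $i\ne j$, and put $\Lambda=\prod_{i\ne j}\lambda_i$. The values of $x_j$ with $\ell_j<1/\rho$ lie in two intervals of length at most $1/\rho$, adjacent to $a_j$ and $b_j$. On each of them, $w$ is within a constant factor of some number $w_0$ by (1), and $\lambda_j\le3/\ell_j$. Thus $u<0$ forces $\ell_j\le Ct\Lambda/w_0$, and the integral of $f$ over such $x_j$ is at most $Ct\Lambda$. Since
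$$\int_{\ell_i\ge t}\lambda_i\,dx_i\le C\rho^2+2\log(C\rho/t)\le CL,$$
integration over the other $d-1$ coordinates gives $CtL^{d-1}=Cm(t)$.

Now assume (C3), and put $h=t^{1/d}$. Let $K$ be the intersection of $A$ with the open ball, and let $K_s$ be the set of points at distance more than $s$ from $K^c$. Let $\psi$ be the convolution of $1_{K_{2h}}$ with a standard mollifier of radius $h$, and let $T=A\setminus K_{3h}$. Then $\psi$ is supported in $K$, equals $1$ on $K_{3h}$, and satisfies $|D\psi|\le Ch^{-d}$. Every point of $K\setminus K_{3h}$ is within $3h$ of the sphere or of one of $2d$ hyperplanes, so $F(T)\le Ch$. ∎

With $\psi$ and $T=T_A$ as in Lemma 1, put $g_A=D\psi/f$, taken as $0$ where $f=0$. Then
$$|g_A|\le Ct^{-1}1_{T_A},\qquad F(T_A)\le Cm(t).\tag{2}$$

**Lemma 2.** *For every d.f. $H$,*
$$\|H-F\|\le d\,\sup_A\{F(A)-H(A)\},\tag{3}$$
*where $A$ runs over the open boxes. For each such $A$,*
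$$F(A)-H(A)\le Cm(t)+\Big|\int g_A(H-F)\,dF\Big| .\tag{4}$$

**Proof.** The box $A=\prod(-\infty,x_i)$ gives $F(x)-H(x)\le F(A)-H(A)$. The boxes
$$A_j=\{y: y_i<x_i\text{ for }i<j,\ y_j>x_j\},\qquad j=1,\dots,d,$$
are disjoint, lie in $\{y: y\not\le x\}$, and cover that set up to an $F$-null set. So $H(x)-F(x)\le\sum_j\{F(A_j)-H(A_j)\}$. This proves (3).

Since $H$ is a positive measure, $F(A)-H(A)\le F(T_A)-\int\psi\,d(H-F)$. Also $\psi(y)=(-1)^d\int_{x\ge y}D\psi(x)\,dx$, so Fubini's theorem gives
$$\int\psi\,d(H-F)=(-1)^d\int g_A(H-F)\,dF .$$
This proves (4). ∎

**Lemma 3.** *For $1\le p<\infty$ and $t\le t_0$, there is a continuous d.f. $H$ with*
$$\|H-F\|\asymp m(t),\qquad \|H-F\|_p\le Ct\,m(t)^{1/p}.$$
*Under (C1) or (C2), the function $H-F$ can be supported in any given closed cube on which $f$ is bounded away from zero. The constants then depend on the cube.*

**Proof.** Assume (C1) or (C2). Translate and scale so that the cube is $[-1,1]^d$. Take a smooth $\beta$ with $0\le\beta\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Choose an integer $J$ with $2^{-J}\asymp t$, and put
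$$U(x)=\kappa\,2^{-J}\sum_{k_1+\dots+k_d=J}\ \prod_{i=1}^d\beta(2^{k_i}x_i),$$
where the $k_i$ are nonnegative integers. Then $DU=\kappa\sum_k\prod_i\beta'(2^{k_i}x_i)$. The term with index $k$ vanishes unless $2^{-k_i-1}<|x_i|<2^{-k_i}$ for all $i$, and these sets are disjoint. So $|DU|\le f$ for a small constant $\kappa$, and $H=F+U$ is a d.f. Moreover,
$$\|U\|=U(0)=\kappa2^{-J}\binom{J+d-1}{d-1}\asymp m(t).$$

For nonnegative integers $j_1,\dots,j_d$ with sum $J+q$, consider the set where $2^{-j_i-1}\le|x_i|<2^{-j_i}$ for all $i$. Its volume is $2^{-J-q}$. Only the terms of $U$ with $k\le j$ are nonzero there. There are none if $q<0$, and at most $(q+1)^{d-1}$ otherwise. Hence
$$\|U\|_p^p\le C2^{-Jp}\sum_{q\ge0}(J+q+1)^{d-1}2^{-J-q}(q+1)^{p(d-1)}\le Ct^pm(t).$$

Under (C3) we may take the unit ball. Put $h=t^{1/d}$, $\gamma=1/(2\sqrt d)$ and
$$W=\{y:1-h<|y|<1,\ y_i>\gamma\text{ for all }i\}.$$
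Obtain $H$ from $F$ by removing the mass on $W$ and spreading it uniformly over $[2,3]^d$. Then $\|H-F\|=F(W)\asymp h$, the supremum being attained at $(1,\dots,1)$.

For $|x|<1$ we have $F(x)-H(x)=F\{y\in W:y\le x\}$. If $y\in W$ and $y\le x$, then $x\in W$ and
$$2\gamma\sum_i(x_i-y_i)\le|x|^2-|y|^2\le2h .$$
So $|H-F|\le Ch^d1_W$ in the ball, and $\|H-F\|_p^p\le Ch^{dp+1}=Ct^pm(t)$. ∎

**Theorem 1.** *Let $1\le p<\infty$. As $\varepsilon\to0$,*
$$\omega_p(\varepsilon)\asymp\{\varepsilon\log^{d-1}(1/\varepsilon)\}^{p/(p+1)}\quad\text{under (C1) or (C2)},$$
$$\omega_p(\varepsilon)\asymp\varepsilon^{p/(dp+1)}\quad\text{under (C3)}.$$

**Proof.** By (2), Lemma 2 and Hölder's inequality,
$$\|H-F\|\le Cm(t)\Big\{1+\frac{\|H-F\|_p}{t\,m(t)^{1/p}}\Big\}.$$
Together with Lemma 3, this shows that $\omega_p(\varepsilon)\asymp m(t)$, where $t$ solves $t\,m(t)^{1/p}=\varepsilon$. Solving this equation gives the stated orders. ∎

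**Remark.** Let $F$ be uniform on $[0,1]^d$, and let $H$ be the empirical d.f. of a finite set in $[0,1)^d$. Theorem 1 bounds the star discrepancy of the set by $C\{\varepsilon\log^{d-1}(e/\varepsilon)\}^{p/(p+1)}$, where $\varepsilon$ is its $L^p$ discrepancy.

The bound for $p=2$ also holds, for small $\varepsilon$, when $\varepsilon$ is the diaphony of [6] and [10]:
$$\varepsilon^2=\sum_{k\in\mathbb Z^d\setminus\{0\}}|\hat H(k)|^2\prod_i\max(1,|k_i|)^{-2}.$$
Indeed, $\psi$ has compact support in the open cube, so $\|\partial_I\psi\|_2\le\|D\psi\|_2$ for all $I$. Parseval's identity and the Schwarz inequality then give $|\int\psi\,d(H-F)|\le C\varepsilon\|D\psi\|_2$, and the proof proceeds as before.

Neither bound can be improved over all finite sets. The d.f. of Lemma 3 is a uniform limit of empirical d.f.'s, and by Parseval's identity its diaphony is at most $C\|U\|_2$.

## 3. Rate of convergence of $P_{\hat G_n}$

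The criterion $S_n$ sees $H$ only at the observations, so Theorem 1 does not apply to it directly. We will show that replacing $dF$ by $dF_n$ costs nothing, not even a logarithm, above the level $n^{-1/2}$.

For large $n$, define $t_n$ by $t_n^2m(t_n)=1/n$, and put $r_n=m(t_n)$. Then
$$r_n\asymp n^{-1/3}(\log n)^{2(d-1)/3}\ \text{ under (C1) or (C2)},\qquad r_n\asymp n^{-1/(2d+1)}\ \text{ under (C3)}.$$

**Lemma 4.** *For large $n$, with probability at least $1-n^{-2}$, the inequality*
$$\|H-F\|\le Cm(t)\Big\{1+\frac{\|H-F\|_{F_n}}{t\,m(t)^{1/2}}\Big\}\tag{5}$$
*holds for all d.f.'s $H$ and all $t\in\{t_n,2t_n,4t_n,\dots\}$ with $t\le t_0$.*

**Proof.** For each such $t$, put $\sigma=t^{-1}\{m(t)/n\}^{1/2}$. This decreases in $t$ and equals $r_n$ at $t_n$. Also $nm(t)\ge nr_n\ge cn^{2/3}$. Therefore, for large $n$,
$$\frac{\log n}{nt}\le\sigma\le r_n\le m(t),\qquad\int g_A^2\,dF\le Cn\sigma^2 .\tag{6}$$

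Cut each axis at the quantiles of order $j/n$ of the corresponding marginal of $F$. This produces $dn$ closed slabs of $F$-measure $1/n$, and at most $(n+1)^{2d}$ open boxes with faces on the cuts or at infinity. We call the latter grid boxes. Every box contains a grid box, possibly empty, from which it differs by a set covered by $2d$ slabs.

Let $\nu_A$ be the signed measure $g_A\,d(F_n-F)$. For $|v|\le b$, Bernstein's inequality states that
$$\Pr\Big\{\Big|\int v\,d(F_n-F)\Big|>\Big(\frac{2s}n\int v^2dF\Big)^{1/2}+\frac{bs}n\Big\}\le2e^{-s}.$$
We apply it with $s=C\log n$ to polynomially many functions. With probability at least $1-n^{-2}$, every slab has $F_n$-measure at most $Cn^{-1}\log n$, and for all our $t$ and all grid boxes $A,B$,
$$F_n(T_A)\le Cm(t),\qquad|\nu_A(B)|\le C\Big(\frac{\log n}n\int_Bg_A^2\,dF\Big)^{1/2}+C\sigma .\tag{7}$$
By the bound for slabs, (2) and (6), the second inequality extends to all boxes $B$. The rest of the proof is deterministic on this event.

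Fix $t$, a grid box $A$ and a d.f. $H$, and put $U=H-F$. Then
$$\int g_AU\,dF=\int g_AU\,dF_n-\int Z\,d(H-F),\qquad Z(y)=\nu_A\{x:x\ge y\}.$$
By (2) and (7), the first term on the right is at most $Ct^{-1}m(t)^{1/2}\|U\|_{F_n}$ in absolute value.

For the second term, let $k=\lceil\log n\rceil$. Divide each axis anew into $k$ intervals, open on the left and closed on the right, so that each corresponding slab carries at most $Cn\sigma^2/k$ of the integral $\int g_A^2dF$. This divides $\mathbb R^d$ into $k^d$ cells.

Let $y$ and $y'$ lie in one cell. Changing one coordinate at a time, we write $Z(y)-Z(y')$ as a sum of $d$ terms $\pm\nu_A(B)$, where each $B$ is a box inside one of the new slabs. By (7), the oscillation of $Z$ on a cell is therefore at most $C\sigma$. By (7) again, $|Z|\le C\sigma(\log n)^{1/2}$ everywhere. The measure $H-F$ of a cell is at most $2^d\|U\|$ in absolute value. Replacing $Z$ by one of its values on each cell, we obtain
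$$\Big|\int Z\,d(H-F)\Big|\le C\sigma+C\sigma(\log n)^{d+1/2}\|U\| .$$

Restricting the supremum in (3) to grid boxes lowers it by at most $2d/n$. So Lemma 2 and (6) give
$$\|U\|\le Cm(t)+Ct^{-1}m(t)^{1/2}\|U\|_{F_n}+Cr_n(\log n)^{d+1/2}\|U\| .$$
For large $n$ the last term is at most $\|U\|/2$, and (5) follows. ∎

**Theorem 2.** *Assume (C1), (C2) or (C3), and let $n$ be large.*

(i) *With probability at least $1-n^{-2}$, every d.f. $H$ satisfies*
$$\|H-F\|\le C\,\omega_2\big(S_n(H)^{1/2}+S_n(F)^{1/2}+n^{-1/2}\big).$$

(ii) *For every family $\{F_\theta\}$ as in Section 1 and every $G$ with $P_G=F$,*
$$\mathrm E\,\|P_{\hat G_n}-P_G\|\le Cr_n .$$
*The constant depends only on $F$, and not on the family.*

**Proof.** (i) Let $\varepsilon$ be the argument of $\omega_2$, so that $\|H-F\|_{F_n}\le\varepsilon$ and $\varepsilon\ge n^{-1/2}$. Use (5) with the smallest admissible $t$ for which $t\,m(t)^{1/2}\ge\varepsilon$. Then $t\,m(t)^{1/2}\asymp\varepsilon$, so $m(t)\le C\omega_2(\varepsilon)$ by Theorem 1. If there is no such $t$, then $\omega_2(\varepsilon)\ge c$ and the claim is trivial.

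(ii) Conditioning on $X_1$ gives
$$\mathrm E\,S_n(F)=\mathrm E\{F_n(X_1)-F(X_1)\}^2\le 2/n .$$
Following Maurey's sampling argument [8], let $G_n^*$ be the empirical d.f. of $n$ independent draws from $G$. Given the observations, the mean of $S_n(P_{G_n^*})$ is at most $S_n(F)+1/(4n)$. Hence $S_n(P_{\hat G_n})\le S_n(F)+1/(4n)$, and
$$\|P_{\hat G_n}-F\|_{F_n}\le2S_n(F)^{1/2}+n^{-1/2}.$$
Now apply (5) with $t=t_n$ and take expectations. The exceptional event contributes at most $n^{-2}$. ∎

By the Borel–Cantelli lemma and the Glivenko–Cantelli theorem, part (i) contains Lemma 2 of [4].

## 4. Sharpness of the rate

The empirical d.f. itself has error of order $n^{-1/2}$, so one might suspect that $r_n$ only reflects the method of proof. We will show that the estimator can really be this slow. The idea is to attach the peak of Lemma 3, which the criterion hardly sees, to a smooth function which the criterion tends to fit.

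**Lemma 5.** *There are constants $c\le1\le C$ with the following property. For each large $n$ there is a continuous function $\Delta$ such that $F+\Delta$ is a d.f., $cr_n\le\|\Delta\|\le Cr_n$, and, with probability at least $1/3$,*
$$\int(F_n-F)\Delta\,dF_n\ge\frac cn,\qquad\|\Delta\|_{F_n}^2\le\frac Cn,\qquad S_n(F)\le\frac Cn .\tag{8}$$
*Under (C1) or (C2), $\Delta$ can be supported in a given cube as in Lemma 3, with constants depending on the cube.*

**Proof.** Take $H$ from Lemma 3 with $p=2$ and $t=t_n$, and put $U=H-F$. Then $\|U\|\asymp r_n$ and $\|U\|_2\le Cn^{-1/2}$.

Fix a smooth $v\ge0$, $v\not\equiv0$, supported in the interior of a cube on which $f$ is bounded away from zero (the given cube, if there is one). The variable
$$Y_n=\sqrt n\int(F_n-F)v\,dF_n$$
is a normalized V-statistic with a bounded centered kernel. By Hoeffding's central limit theorem [5], it converges in law to a centered normal variable with the variance of $V(X_1)$, where $V(y)=\int_{x\ge y}v\,dF$. This variance is positive, because $V$ is continuous and nonconstant on the cube. So there is $z>0$ with $\Pr(Y_n>z)\ge0.45$ for large $n$.

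By Markov's inequality, there is a constant $M$ such that, with probability at least $0.9$, both $n\|U\|_{F_n}^2\le M$ and $nS_n(F)\le M$. Put
$$\Delta=\tfrac12U+Mz^{-1}n^{-1/2}v .$$
For large $n$, $F+\Delta$ is the average of the two d.f.'s $H$ and $F+2Mz^{-1}n^{-1/2}v$. Since $n^{-1/2}=o(r_n)$, we have $\|\Delta\|\asymp r_n$. The two events above occur together with probability at least $0.35$. On their intersection, the Schwarz inequality gives
$$n\int(F_n-F)\Delta\,dF_n\ge M-M/2 ,$$
and the other two inequalities in (8) are immediate. ∎

**Theorem 3.** (i) *Assume (C1), (C2) or (C3). For each large $n$ there is a family of two continuous d.f.'s, one of which is $F$, such that*
$$\Pr\{\|P_{\hat G_n}-F\|\ge cr_n\}\ge1/3 .$$

(ii) *Assume (C1) or (C2), and let $0<r_n'=o(r_n)$. There is a single identifiable family containing $F$, with $R_1$ compact and $F_\theta(x)$ continuous in $x$ and $\theta$, for which $\|P_{\hat G_n}-F\|/r_n'$ is not bounded in probability.*

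**Proof.** (i) Take the family $\{F,F+\Delta\}$. On the event (8), the fitted weight of $F+\Delta$ is
$$\min\Big\{1,\ \int(F_n-F)\Delta\,dF_n\Big/\|\Delta\|_{F_n}^2\Big\}\ge c/C .$$
The error is this weight times $\|\Delta\|$.

(ii) Take disjoint closed cubes $Q_1,Q_2,\dots$, on each of which $f$ is bounded away from zero. Let $c_k,C_k$ be the constants of Lemma 5 for $Q_k$, and put $u_k=\min(1/2,c_k/C_k)$. Let $\Delta_k$ be the function of Lemma 5 for $Q_k$ and $n=n_k$. We choose $n_k>\max(k,n_{k-1})$ successively, so large that the following hold.

(a) $\|\Delta_k\|\le u_jc_j/(4n_j)$ for all $j<k$.

(b) For $n=n_k$, the event $2S_n(F)^{1/2}\sum_{j<k}\|\Delta_j\|_{F_n}^{-1}\le1/2$ has probability at least $11/12$.

(c) $u_kc_k^2\,r_{n_k}\ge4kC_k\,r'_{n_k}$.

Condition (b) can be met because $S_n(F)\to0$ and $\|\Delta_j\|_{F_n}\to\|\Delta_j\|_2>0$.

Put $R_1=\{0,1,\frac12,\frac13,\dots\}$, $F_0=F$ and $F_{1/k}=F+\Delta_k$. This family is continuous in $\theta$ by (a). It is identifiable because the $\Delta_k$ have disjoint supports.

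Let $n=n_k$, and suppose that both (8) for $\Delta_k$ and the event in (b) occur. This has probability at least $1/4$. Let $w_j$ be the mass of $\hat G_n$ at $1/j$. Since the supports are disjoint,
$$S_n(P_{\hat G_n})=S_n(F)+\sum_jq_j(w_j),\qquad q_j(w)=w^2\|\Delta_j\|_{F_n}^2-2w\int(F_n-F)\Delta_j\,dF_n .$$

From $S_n(P_{\hat G_n})\le S_n(F)$ we get $w_j\|\Delta_j\|_{F_n}\le2S_n(F)^{1/2}$, so $\sum_{j<k}w_j\le1/2$ by (b). We may therefore compare $\hat G_n$ with the d.f. which keeps the masses $w_j$ for $j<k$, puts $u_k$ at $1/k$, and puts the rest at $0$. It has at most $k+1\le n$ atoms, so
$$q_k(w_k)+\sum_{j>k}q_j(w_j)\le q_k(u_k)\le-u_kc_k/n .$$

By (a), $\sum_{j>k}q_j(w_j)\ge-u_kc_k/(2n)$. By (8), $q_k(w_k)\ge-2w_kC_k/n$. Hence $w_k\ge u_kc_k/(4C_k)$, and (c) gives
$$\|P_{\hat G_n}-F\|\ge w_k\|\Delta_k\|\ge k\,r_n' .$$
Since $k$ is arbitrary, the assertion follows. ∎

Theorem 3 concerns the worst family, and a particular family may give a faster rate. All rates above refer to the fitted d.f. $P_{\hat G_n}$; a rate for $\hat G_n$ itself would require further assumptions on the family.
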